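# Convex Body Chasing on Every Time Interval at Polylogarithmic Cost, with an Application to Unknown Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers based on convex body chasing need a bound on the movement of the selected model over every time interval. The known bound contains an additive term proportional to the size of the parameter set. We show that this term can be removed at a polylogarithmic price. In Euclidean space and over a known horizon $T$, any $C$-competitive algorithm for chasing convex bodies or functions can be made $O(C\log^9T)$-competitive on all intervals simultaneously. The benchmark on each interval starts from the algorithm's own position, and the ratio from time zero remains $O(C)$. In $\mathbb R^d$ this gives an interval ratio of $O(\sqrt d\log^{9.5}T)$, which is optimal up to the logarithmic factor when $T\ge d$. A variant for compact domains runs forever, with any prescribed additive error. For unknown time-varying systems in a known compact convex set of stabilizable models, with a known disturbance bound, it yields state bounds governed by the current estimation error and the subsequent model variation.

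## I. Introduction

In convex body chasing (CBC), a player sees convex sets one at a time and must move into each of them while keeping its path short [3]. The problem enters adaptive control when the sets consist of the models that explain the observed data [2]. Yu, Gupta and Wierman [1] use it to stabilize an unknown linear time-varying (LTV) system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \theta_t=[A_t\ B_t]\in\Theta. \tag{1}$$

Disturbances arrive at all times, so their analysis needs a bound on the movement of the selected model over *every* interval. Their partial-path lemma provides one, with an additive term proportional to the diameter of $\Theta$. That term ends up in the exponent of their state bound. It reflects a real tension between two kinds of selectors.

**Competitive selectors** have short paths from time zero. After the first finite ratio in all dimensions [4], Steiner point methods achieved $O(\min\{d,\sqrt{d\log T}\})$ [5], [6]. The order $d$ was recently shown to be optimal for unrestricted horizons [7]. However, the Steiner point can leave a position that satisfies every future request (Example 1). In control terms, it can abandon the correct model while the plant is constant.

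**Projection estimators** never move away from a model that remains consistent, and they give strong stability guarantees in adaptive control [9], [10]. However, they are not competitive (Example 2). For nested requests they are, with a ratio of $d^{O(d)}$ [8].

We ask whether one selector can have both virtues. On every interval, its movement should be comparable to that of the best path starting from wherever the selector was when the interval began. Then the movement of an estimate is controlled by its present error plus the future variation of the plant, whatever happened before.

**Contributions.** We show that this is possible up to logarithmic factors. Theorem 1 combines paths that branch off from the player's own trajectory, one per round, and competes with each path from its branching time. Theorem 2 turns this into a black-box reduction for chasing convex bodies and functions. Corollary 1 gives a single algorithm that retains the ratio of [5], [6] up to a constant and is nearly optimal on every interval. Theorem 3 treats infinite horizons on compact domains, and Theorem 4 applies it to (1). To our knowledge, no such interval guarantee was known for general convex requests. Our results concern movement only. The algorithms run many copies of a base algorithm, and we have not optimized constants or exponents.

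**Related techniques.** Starting a new expert in each round is standard in adaptive regret minimization [11], [12]. Stacking nearly lossless two-expert combiners follows [13], and is used with switching costs in [14], [15]. Those guarantees are additive and scale with a fixed diameter. Radial interpolation between an advice path and a competitive path appears in [16]. Averaging over surviving experts is the classical harmonic-sum argument of [17].

Our main tool is a nonlinear map that keeps its output near a chosen center and never increases the movement of its input, once the lag is counted (Lemma 1). We can therefore stack such maps over all starting times and length scales without multiplying their losses.

**Notation.** Norms are Euclidean unless stated otherwise, and matrices carry the Frobenius norm. A *scale* is a number $2^j$ with $j\in\mathbb Z$. Constants in $O(\cdot)$ are absolute, and $T\ge2$.

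## II. Preliminaries

### A. Stability and model assumptions

The following assumptions are needed only for Theorem 4. In (1), $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$.

**Assumption 1.** A number $W$ with $\|w_t\|_\infty\le W$ for all $t$ is known.

**Assumption 2.** The set $\Theta$ is known, compact and convex, has diameter $D>0$, and contains only stabilizable pairs.

Fix $Q,R\succ0$. Let $P(\theta)$ be the stabilizing Riccati solution and $K(\theta)$ the LQR gain. Both are continuous on the set of stabilizable pairs [18].

### B. Convex body chasing

The player starts at $q_0$. In round $t$ it sees a proper closed convex function $f_t:\mathbb R^d\to[0,\infty]$ and then chooses $q_t$. Body chasing is the case in which $f_t$ is zero on a set $\mathcal K_t$ and infinite elsewhere. For $s<e$, put

$$\mathrm{ALG}[s,e]=\sum_{t=s+1}^e\big(\|q_t-q_{t-1}\|+f_t(q_t)\big),$$

$$\mathrm{OPT}[s,e]=\inf_{y:\ y_s=q_s}\ \sum_{t=s+1}^e\big(\|y_t-y_{t-1}\|+f_t(y_t)\big).$$

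**Definition 1.** An algorithm is *$C$-competitive* over horizon $T$ if $\mathrm{ALG}[0,e]\le C\,\mathrm{OPT}[0,e]$ for all starting points, requests and $e\le T$. It has *interval ratio* $C$ if $\mathrm{ALG}[s,e]\le C\,\mathrm{OPT}[s,e]$ always holds for all $0\le s<e\le T$.

We use two known results.

**Fact 1** ([6, Theorem 1.1]). The functional Steiner point algorithm is $d$-competitive for bodies and $(d+1)$-competitive for functions. In Euclidean space it is also $O(\sqrt{d\log T})$-competitive over horizon $T$.

**Fact 2** ([3]; see [6, Section 1]). With $d$ requests, the competitive ratio of body chasing is at least $\sqrt d$ in the Euclidean norm and at least $d$ in $\ell_\infty$.

## III. Main Results

We first solve a *combination problem* in a Euclidean space of any dimension. For each $s=0,\dots,T-1$, an *expert* is born at the player's position, $c^s_s=q_s$. In round $t$, an adversary moves every expert $s<t$ to a point $c^s_t$. The player must then choose

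$$q_t\in\mathrm{conv}\{c^s_t:s<t\}.$$

The *length* of expert $s$ is $m^s_t=\sum_{k=s+1}^t\|c^s_k-c^s_{k-1}\|$. An expert is *$r$-alive* while its length is at most $r$.

The algorithm moves a virtual point $p(\tau)$ at unit speed. We call the distance $\tau$ traveled so far the *clock*. An expert born at clock $\sigma$ starts at $p(\sigma)$.

The point $p$ pursues the output of a list of *stages*. The first stage receives the position $z_0$ of expert $0$, and each later stage receives the output of its predecessor. A stage has a scale $r$ and a fixed group of experts. Its *center* $c$ is the average position of the members that are still $r$-alive. The stage is deleted when no such member remains. There are two types of stage.

- A **pin** outputs $c$.
- A **leash** maps its input $z$ to
$$F(z;c,\ell)=c+\frac{\ell\,(z-c)}{\ell+\|z-c\|},\qquad \ell=b\Big(r+\frac\mu\lambda\Big), \tag{2}$$
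where $\mu$ is the distance traveled by the center since the leash was created. This output lies on the segment $[c,z]$, within distance $\ell$ of $c$.

Let $N=T$, and let $\lambda$ be the least power of two with $\lambda\ge3+\log_2N$. Thus $\lambda\ge4$. Set

$$a=2^7\lambda^2,\qquad b=2^{10}a^2\lambda^3,\qquad M=2^8b\lambda^2=2^{32}\lambda^9. \tag{3}$$

> **Algorithm 1 (Combination).** Start with $p=q_0$, $\tau=0$ and an empty list. In round $t$:
>
> 1. Read the experts' new positions. Delete stages with no alive member and recompute all outputs.
> 2. If some expert has length zero, return $q_t=p$.
> 3. Otherwise move $p$ straight toward the last output ($z_0$ if the list is empty). Each time the clock arrives at a value $\tau>0$, append the following stages, omitting empty groups, and redirect $p$ to the new last output.
>    - First, for each scale $r$ with $\tau/r\in\mathbb Z$, append a leash of scale $r$. Its group is the $r$-alive experts born at clocks in $(\tau-(a+1)r,\ \tau-ar]$.
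>    - Then, for each scale $r$ with $\tau/(Mr)\in\mathbb Z$, in decreasing order, append a pin of scale $r$. Its group is the $r$-alive experts born at clocks in $(\tau-(a+M)r,\ \tau-ar]$.
> 4. When $p$ equals the last output, after any stages due have been appended, return $q_t=p$.

During step 3 all lengths are positive, so sufficiently small scales have empty groups. Hence only finitely many stages are created over a bounded stretch of the clock in any round.

### A. Competitive analysis

Define the *lag* of a leash by

$$G(z;c,\ell)=\|z-F(z;c,\ell)\|=\frac{\|z-c\|^2}{\ell+\|z-c\|}.$$

**Lemma 1 (Leash inequality).** Let $\ell,k>0$ and $\ell'=\ell+k\|c'-c\|$. Then

$$\|F(z';c',\ell')-F(z;c,\ell)\|+G(z';c',\ell')-G(z;c,\ell)\le\|z'-z\|+\frac6k\|c'-c\|.$$

*Proof.* See Appendix A. ∎

The coefficient of $\|z'-z\|$ is exactly one. Any larger constant would be raised to the power of the number of stages.

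**Theorem 1 (Combination).** Algorithm 1 finishes every round with $q_t\in\mathrm{conv}\{c^s_t:s<t\}$. For all $0\le s<e\le T$,

$$\sum_{t=s+1}^e\|q_t-q_{t-1}\|\le6M\,m^s_e,\qquad \sum_{t=1}^e\|q_t-q_{t-1}\|\le2\,m^0_e,$$

where $M=O(\log^9T)$ does not depend on the dimension.

*Proof sketch.* Consider an expert that remains $r$-alive. Its leash confines $p$ to a ball of radius $12br$ until its pin is created. Later stages cannot pull $p$ out of this ball, because their centers are close to averages of earlier positions of $p$. Consequently every pin has a group of small diameter and is cheap to follow.

Once our expert's pin exists, all earlier stages are irrelevant. By Lemma 1, $p$ can then travel only as far as the pin moves, plus the initial distance to the pin and a charge for each later stage. Over a clock period of length $Mr$, these quantities total less than $Mr$. So the period cannot be completed while the expert is alive. Appendices B and C give the full proof. ∎

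Some logarithmic loss is unavoidable in Theorem 1 (Example 3). Taking the experts to be copies of a competitive algorithm gives our main result.

**Theorem 2 (Competitiveness on every interval).** Suppose a deterministic algorithm is $C$-competitive over a known horizon $T$ for some class of convex bodies or convex functions in Euclidean space. Then there is a deterministic algorithm for the same class and horizon that is $3C$-competitive and has interval ratio $9MC=O(C\log^9T)$.

**Corollary 1.** Over a known horizon $T$, one algorithm for chasing convex bodies or functions in Euclidean $\mathbb R^d$ has

$$\text{competitive ratio }O\big(\min\{d,\sqrt{d\log T}\}\big)\quad\text{and interval ratio }O\big(\sqrt d\,\log^{9.5}T\big).$$

In every norm on $\mathbb R^d$, an interval ratio of $O(d\log^{9.5}T)$ is achievable. For $T\ge d$, these interval ratios are optimal up to $O(\log^{9.5}T)$ in the Euclidean norm and in $\ell_\infty$, respectively.

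*Proof.* Combine Theorem 2 with Facts 1 and 2. For a general norm, John's theorem supplies a Euclidean norm within a factor $\sqrt d$. ∎

Control requires a guarantee that does not deteriorate with time. On a compact domain, a resolution $\varepsilon$ can take the place of the horizon.

**Theorem 3 (Infinite horizon).** Let $\Theta\subset\mathbb R^d$ be compact and convex with known diameter $D$, and let $0<\varepsilon\le D$. There is a deterministic algorithm that starts at any $q_0\in\Theta$, chases nonempty closed convex subsets of $\Theta$, and satisfies

$$\mathrm{ALG}[s,e]\le\Gamma\cdot\mathrm{OPT}[s,e]+\varepsilon\quad\text{for all }0\le s<e<\infty,\qquad \Gamma=O\Big(d\log^9\frac{2dD}\varepsilon\Big).$$

### B. Stability analysis

We keep the certainty-equivalent architecture of [1] and change its selector. Start from any $\hat\theta_{-1}\in\Theta$ and apply $u_t=K(\hat\theta_{t-1})x_t$. After observing $x_{t+1}$, use Theorem 3 with $d=n(n+m)$ to select $\hat\theta_t$ from

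$$\mathcal P_t=\{[A\ B]\in\Theta:\ \|x_{t+1}-Ax_t-Bu_t\|_\infty\le W\}.$$

For $s<t$, let

$$E_{s,t}=\|\hat\theta_{s-1}-\theta_s\|+\sum_{k=s+1}^{t-1}\|\theta_k-\theta_{k-1}\|,$$

and put $E_{t,t}=0$. This is the error of the model in use at time $s$ plus the variation of the plant afterward.

**Theorem 4 (State bound).** Under Assumptions 1 and 2, there are $\beta,\kappa>0$ and $\rho\in(0,1)$, depending only on $\Theta,Q,R$, with the following property. If $\varepsilon=\min\{D,1/\beta\}$, then for all $0\le s<t$,

$$\|x_t\|\le\kappa\Big(\rho^{t-s}e^{\beta\Gamma E_{s,t}}\|x_s\|+\sqrt n\,W\sum_{k=s+1}^t\rho^{t-k}e^{\beta\Gamma\min\{E_{s,t},E_{k,t}\}}\Big).$$

**Corollary 2 (No bursting).** In the setting of Theorem 4, whenever $E_{s,t}\le1/(\beta\Gamma)$,

$$\|x_t\|\le3\kappa\Big(\rho^{t-s}\|x_s\|+\frac{\sqrt n\,W}{1-\rho}\Big).$$

The constant $\kappa$ is a fixed multiple of the usual LQR overshoot bound for a known model in $\Theta$. So once the estimate is accurate, no large transient can occur until the plant itself changes.

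Theorem 4 also covers persistent drift. Suppose the variation over every $j$ steps is at most $\Delta_0+\delta j$. Then $E_{k,t}\le D+\Delta_0+\delta(t-k)$, and the state is bounded whenever $\rho e^{\beta\Gamma\delta}<1$.

## IV. Examples

### A. Example 1: The Steiner point has infinite interval ratio

In the plane, take $q_0=0$, $\mathcal K_1=\{y:y_2=1\}$ and $\mathcal K_2=\mathcal K_1\cap\{y:y_1\ge0\}$. For nested requests, the functional Steiner point used in [1] is the average, over $v$ in the open unit disc, of the minimizer of $\|y\|-\langle v,y\rangle$ on $\mathcal K_t$.

On $\mathcal K_1$ this minimizer has first coordinate $v_1/\sqrt{1-v_1^2}$, so $q_1=(0,1)$. On $\mathcal K_2$ the first coordinate is the positive part of the same number, so $q_2\ne q_1$. Yet $q_1\in\mathcal K_2$, and hence $\mathrm{OPT}[1,2]=0$.

### B. Example 2: Projection is not competitive

Alternately request two lines that meet at angle $\phi$, starting on one of them at distance $1$ from the intersection. The optimum pays at most $1$. Successive projections pay $\sum_{k\ge0}\sin\phi\cos^k\phi=\cot(\phi/2)$, which is unbounded as $\phi\to0$.

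### C. Example 3: Theorem 1 needs a logarithmic factor

Let $T=2j-1$ and work in $\mathbb R^j$. Keep all experts at the origin until round $j$, and then move the $j$ existing experts to the $j$ standard basis vectors.

In each later round, suppose $k\ge2$ basis vectors are occupied. The player has a coordinate of size at least $1/k$ along one of them. Move all experts at that vector, and the newborn expert, to another occupied vector. The player must pay at least $1/k$.

The total is at least $\sum_{k=2}^j1/k=\Omega(\log T)$. The original expert at the last occupied vector has length $1$.

## V. Concluding remarks

In Euclidean chasing problems, competing from every starting time costs only a polylogarithmic factor more than competing from time zero. For consistent model selection, this replaces the size of the prior set by the actual estimation error, apart from a polylogarithmic dependence in $\Gamma$.

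Example 3 concerns the dimension-free combination problem. It does not show that CBC in a fixed dimension needs any dependence on $T$ or $D/\varepsilon$, and we leave that question open. It would also be useful to reduce the exponent $9$ and the number of copies of the base algorithm.

## Appendix

### A. Proof of Lemma 1

The functions $F$ and $G$ are continuously differentiable. We first move $z$ to $z'$ and then move $(c,\ell)$ to $(c',\ell')$, along straight lines. It suffices to bound $\|\dot F\|+\dot G$ on each part. By continuity we may assume $z\ne c$. Put

$$L=\|z-c\|,\qquad \nu=\frac{z-c}L,\qquad w=\frac\ell{\ell+L},\qquad u=1-w.$$

**Moving the input.** Let $\|\dot z\|=1$ and $h=\langle\nu,\dot z\rangle$. The derivative of $F$ has eigenvalue $w^2$ along $\nu$ and eigenvalue $w$ on $\nu^\perp$. Therefore

$$\|\dot F\|^2=w^4h^2+w^2(1-h^2),\qquad \dot G=(1-w^2)h.$$

Expanding gives

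$$(1-\dot G)^2-\|\dot F\|^2=(1-w^2)(1-h)^2\ge0.$$

Since $\dot G\le1$, it follows that $\|\dot F\|+\dot G\le1$.

**Moving the center.** Let $\|\dot c\|=1$ and $\dot\ell=k$, and let $\dot c_\perp$ be the component of $\dot c$ orthogonal to $\nu$. From $F=z-G\nu$ and $G=uL$,

$$\dot F=-\dot G\,\nu+u\,\dot c_\perp,\qquad \dot G=-u(2-u)\langle\nu,\dot c\rangle-ku^2\le2u-ku^2\le\frac1k.$$

If $u<4/k$, then $\|\dot F\|+\dot G\le u+2\max\{\dot G,0\}\le6/k$. If $u\ge4/k$, then $\dot G\le-ku^2/2$, and

$$\|\dot F\|+\dot G\le\sqrt{\dot G^2+u^2}-|\dot G|\le\frac{u^2}{2|\dot G|}\le\frac1k.$$

Integrating proves the lemma. ∎

### B. Auxiliary results

To cover Theorems 1 and 3 together, we allow a slightly more general setting.

- Stages use only scales in a set $\mathcal R$, with supremum $r_{\max}\le\infty$.
- An expert may be born at any clock $\sigma$. It starts at $p(\sigma)$ and may move immediately. After that it moves only in step 1.
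- At most $N\ge2$ experts are born in any clock interval of length $2Mr_{\max}$. If $r_{\max}=\infty$, this means at most $N$ in total.
- The parameters are given by (3), where $\lambda\ge3+\log_2N$ is a power of two.

For an expert born at clock $\sigma$ and a scale $r\in\mathcal R$, let $\sigma'$ be the least multiple of $r$ that is at least $\sigma+ar$. Let $\sigma''$ be the least such multiple of $Mr$. Then

$$\sigma''-Mr<\sigma'\le\sigma'',\qquad \sigma'<\sigma+(a+1)r,\qquad \sigma''<\sigma+(a+M)r. \tag{4}$$

If it stays $r$-alive, the expert joins a leash at $\sigma'$ and a pin at $\sigma''$. It joins no other stage of scale $r$.

**Lemma 2 (Counting).** Let $r\in\mathcal R$, let $U=Mr$, and let $u$ be a multiple of $U$.

1. The scales of the leashes created in $(u,u+U)$ sum to at most $\lambda U$.
2. The scales of the pins of scale at most $r$ created in $[u,u+U)$ sum to at most $\lambda U/M$. Every pin created in $(u,u+U)$ has scale at most $r/2$.

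If $r_{\max}=\infty$, the same two bounds on the sums hold for all leashes and all pins created in $(0,U]$, for any $U>0$.

*Proof.* For any $V>0$, summing over scales $r'\le V$ gives

$$\sum_{r'\le V}\min\{Nr',V\}\le V\sum_{j\ge0}\min\{N2^{-j},1\}\le(3+\log_2N)V\le\lambda V. \tag{5}$$

Stages of one type and scale have disjoint nonempty groups. In each case of the lemma, their members are born within a clock interval of length at most $2Mr_{\max}$. Hence there are at most $N$ such stages. By the schedule, there are also at most $U/r'$ leashes and at most $U/(Mr')$ pins of scale $r'$. Apply (5) with $V=U$ and $V=U/M$. Finally, pins of scale at least $r$ are created only at multiples of $U$. ∎

**Lemma 3 (Movement of a center).** Suppose all positions occupied by the alive members of a stage of scale $r$ lie in a fixed set of diameter $\delta$. Then its center travels at most $(\delta+r)\lambda$.

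*Proof.* Split each update into two parts. First remove the members that die, one at a time and at their old positions. Then move the survivors.

Removing one of $k\ge2$ members moves the average by at most $\delta/k$. Next, order the members by decreasing lifetime. Whenever the $j$th member moves as a survivor, the average contains at least $j$ members. Its total contribution is therefore at most $r/j$. The group has at most $N$ members, and $\sum_{j\le N}1/j\le\lambda$. ∎

**Lemma 4 (Confinement).** If an expert born at clock $\sigma$ is $r$-alive when the clock arrives at $\tau\in(\sigma,\sigma'']$, then $\|p(\tau)-p(\sigma)\|\le12br$.

*Proof.* Only finitely many pins have been created up to any given moment. We may therefore use induction, assuming the claim for every smaller scale at which a pin has been created.

Put $y=p(\sigma)$ and $R_0=(6b+1)r$. Up to clock $\sigma'$, the point $p$ is within $(a+1)r\le R_0$ of $y$. So assume $\tau>\sigma'$.

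Give the expert's leash the index $0$. Number the stages appended after it, at clocks below $\tau$, by $1,2,\dots$. Write $u_i$ for the creation clock of stage $i$ and $r_i$ for its scale. By (4), all $u_i$ lie in $(\sigma''-Mr,\sigma'')$. Set

$$J_i=\frac{5a^2}b\sum_{\substack{1\le j\le i\\ j\text{ a leash}}}r_j,\qquad \varphi_i=R_0+\frac{u_i-\sigma}a+J_i.$$

The sequence $\varphi_i$ is nondecreasing. We show by induction on $i$ that, until the clock arrives at $\tau$, every output of stage $i$ is within $\varphi_i$ of $y$.

*Stage $0$.* This stage is present throughout. Its members are born within clock distance $r$ of each other, so their alive positions lie in a set of diameter $3r$. Lemma 3 gives $\mu\le4\lambda r$, and hence $\ell\le5br$. The center is within $2r$ of $y$. The output is thus within $(5b+2)r\le R_0$ of $y$, whatever the input.

*Stage $i\ge1$.* Its input is always the output of one of the stages $0,\dots,i-1$. It is therefore within

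$$\psi:=R_0+\frac{u_i-\sigma}a+J_{i-1}$$

of $y$. Since $p$ moves straight toward the last output and balls are convex, the induction hypothesis also gives

$$\|p(v)-y\|\le R_0+\frac{v-\sigma}a+J_{i-1}\qquad(\sigma\le v<u_i). \tag{6}$$

Consider an alive member of stage $i$, born at clock $v\le u_i-ar_i$. It is within $r_i$ of $p(v)$.

- Suppose $v\ge\sigma$. Then (6) and $r_i\le(u_i-v)/a$ place the member within $\psi$ of $y$.
- Suppose $v<\sigma$ and stage $i$ is a pin. Then $r_i\le r/2$ by Lemma 2. The member was $r_i$-alive at its pin time $u_i\ge\sigma$, so the claim at scale $r_i$ gives $\|p(v)-y\|\le12br_i$. The member is within $(12b+1)r/2\le R_0$ of $y$.

If these cases cover all members, then the center, and hence the output, is within $\psi\le\varphi_i$ of $y$.

It remains to treat a leash with a member born before $\sigma$. Then $\sigma$ and all birth clocks in the group lie in $(u_i-(a+1)r_i,u_i]$. So the center is within $S=(a+2)r_i$ of $y$. If $S\le\psi$, we conclude by convexity. Otherwise the input is within $2S$ of the center. Since $\ell\ge br_i$, the lag is at most

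$$\frac{4S^2}{br_i}\le\frac{5a^2r_i}b.$$

The output is then within $\psi+5a^2r_i/b=\varphi_i$ of $y$. This completes the induction on $i$.

It follows that $\|p(\tau)-y\|\le\max_i\varphi_i$. By (3), (4) and Lemma 2, this is at most

$$\Big(6b+1+\frac{a+M}a+\frac{5a^2\lambda M}b\Big)r=\Big(8b+2+\frac{5b}4\Big)r\le12br.\qquad∎$$

Apply Lemma 4 to the members of a pin of scale $r$ created at clock $u$. All their alive positions are within $(12b+1)r$ of $p(u)$. With Lemma 3, its initial center $c$ and total center movement $\mu$ satisfy

$$\|c-p(u)\|\le(12b+1)r,\qquad \mu\le(24b+3)\lambda r,\qquad \|c-p(u)\|+\mu\le32b\lambda r. \tag{7}$$

For a leash, the corresponding bounds are

$$\|c-p(u)\|\le(a+2)r,\qquad \mu\le4\lambda r. \tag{8}$$

Define the *price* of a stage of scale $r$ to be $3a^2r/b$ for a leash and $64b\lambda r$ for a pin. By Lemma 2 and (3), the stages counted there have total price at most

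$$\Big(\frac{3a^2\lambda}b+\frac{64b\lambda^2}M\Big)U\le\frac38U. \tag{9}$$

**Lemma 5 (Accounting).** Let $z_*$ be the output of a pin created at clock $u$, or let $z_*=z_0$ and $u=0$. As long as $z_*$ is present, $\tau-u$ is at most the sum of

- the initial distance from $p(u)$ to $z_*$;
- the distance traveled by $z_*$;
- the prices of all stages appended after $z_*$ so far.

*Proof.* Let $\Pi\ge0$ be the length of the polygon that starts at $z_*$, visits the later outputs in order, and ends at $p$. Initially $\Pi=\|z_*-p(u)\|$. While $p$ moves, $\Pi$ decreases at unit rate. We bound its increases. For a pin we write $F(z)=c$ and $G(z)=\|z-c\|$.

*Updates.* Let $\delta_{\rm in}$, $\delta_{\rm out}$ and $\delta_c$ be the distances moved in step 1 by the input, output and center of a stage. Then

$$\delta_{\rm out}+G_{\rm new}-G_{\rm old}\le\delta_{\rm in}+\chi\,\delta_c. \tag{10}$$

For a leash this holds with $\chi=6\lambda/b$, by Lemma 1 with $k=b/\lambda$. For a pin it holds with $\chi=2$, by the triangle inequality.

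For a deleted stage, regard its new output as its new input and put $G_{\rm new}=0$. The triangle inequality gives (10) without the last term.

Sum (10) over the stages after $z_*$. The input and output terms telescope, and the edge ending at $p$ grows by at most the final $\delta_{\rm out}$. Thus $\Pi$ grows by at most the movement of $z_*$ plus $\sum\chi\delta_c$.

*Creation.* Suppose a stage is appended while the last output is $z$. Inequality (10), with a fixed center and the two inputs $p$ and $z$, gives

$$G(z)+\|F(z)-p\|\le G(z)+\|F(z)-F(p)\|+G(p)\le\|z-p\|+2G(p).$$

So $\Pi$ grows by at most $2G(p)$.

Over its lifetime, a stage therefore contributes at most $2G(p)+\chi\mu$, with $G(p)$ evaluated at its creation. For a pin, (7) bounds this by $64b\lambda r$. For a leash, (8) bounds it by

$$\frac{2(a+2)^2+24\lambda^2}b\,r\le\frac{3a^2r}b.$$

Since $\Pi$ stays nonnegative, the lemma follows. ∎

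**Lemma 6 (Lifetime).** Let $r\in\mathcal R$. While an expert born at clock $\sigma$ is $r$-alive, the clock is less than $\sigma+3Mr$.

*Proof.* Put $U=Mr$, and suppose the clock arrives at $\sigma''+U$ while the expert is $r$-alive. Its pin was created at $\sigma''$ and is still present.

By the order in step 3, the stages appended after this pin and before that arrival are of two kinds. They are leashes created in $(\sigma'',\sigma''+U)$, or pins of scale at most $r/2$ created in $[\sigma'',\sigma''+U)$. Lemma 5, (7) and (9) now give

$$U\le32b\lambda r+\tfrac38U\le\tfrac1{32}U+\tfrac38U,$$

a contradiction. Finally, $\sigma''+U<\sigma+3Mr$ by (4). ∎

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Here $\mathcal R$ contains all scales and $N=T$. In each round, expert $0$ is $r$-alive for some $r$. Lemma 6 then bounds the clock, so the round ends.

Every stage outputs a convex combination of its input and current expert positions. Hence step 4 returns a point of the required convex hull. If an expert has length zero, then step 2 has applied in every round since its birth, and $p$ is at that expert's position. This proves feasibility in step 2. It also proves the first inequality when $m^s_e=0$.

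Let $\tau_t$ be the clock at the end of round $t$, with $\tau_0=0$. Then $\|q_t-q_{t-1}\|\le\tau_t-\tau_{t-1}$. If $m^s_e>0$, choose a scale $r\in[m^s_e,2m^s_e)$. Lemma 6 gives

$$\tau_e-\tau_s\le3Mr\le6M\,m^s_e.$$

For the second inequality, apply Lemma 5 to $z_0$ and use (9) with $U=\tau_e$. This gives $\tau_e\le m^0_e+\frac38\tau_e$. ∎

*Proof of Theorem 2.* Run Algorithm 1 in $\mathbb R^d\times\mathbb R^T$ from $(q_0,0)$. Write its position as $\tilde q_t=(q_t,h_t)$, and play $q_t$.

Expert $s$ starts at $\tilde q_s$. Its first component follows a copy of the base algorithm started at $q_s$. When this copy plays $y$ in round $t$, the expert also adds $f_t(y)$ to the $t$th auxiliary coordinate. Its length is at most the cost of the copy, so

$$m^s_e\le C\,\mathrm{OPT}[s,e].$$

Before round $t$, the $t$th auxiliary coordinate is zero for every expert and for the player. After round $t$, the convex hull property and Jensen's inequality show that this coordinate of $h_t$ is at least $f_t(q_t)$. Hence

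$$\|q_t-q_{t-1}\|+f_t(q_t)\le\sqrt2\,\|\tilde q_t-\tilde q_{t-1}\|.$$

Theorem 1 gives competitive ratio $2\sqrt2\,C\le3C$ and interval ratio $6\sqrt2\,MC\le9MC$. ∎

### D. Proof of Theorem 3

Fix $\eta\in(0,D]$, to be chosen below. Let $r_{\max}$ be the least scale that is at least $4dD$, and let $\mathcal R$ consist of the scales in $[\eta,r_{\max}]$. Omit step 2, since the scales are now bounded below.

Start one expert at clock $0$ and another whenever the clock arrives at a positive multiple of $\eta$. Each runs the $d$-competitive algorithm of Fact 1 from its birthplace. An expert born during a round serves that round's request immediately.

The setting of Appendix B holds with $N=2Mr_{\max}/\eta+1$. We take $\lambda$ to be the least power of two, at least $4$, with

$$2^{\lambda-3}\ge2^{33}\lambda^9r_{\max}/\eta+1.$$

Thus $\lambda=O(\log(2dD/\eta))$.

In round $t$ all outputs lie in $\mathcal K_t$, so $p$ stays in $\Theta$. An expert born during a round has length at most $dD\le r_{\max}$ for the rest of that round. By Lemma 6 the round ends, and then $q_t\in\mathcal K_t$.

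Fix $s<e$ and put $V=\mathrm{OPT}[s,e]$.

**Case $V\le3D$.** Let $\sigma$ be the first multiple of $\eta$ strictly above $\tau_s$. If $\tau_e<\sigma$, the cost is at most $\eta$. Otherwise an expert is born at $\sigma$, in one of the rounds $s+1,\dots,e$, within distance $\eta$ of $q_s$. Its length through round $e$ is at most $d(V+\eta)\le r_{\max}$. Lemma 6, applied with the least scale that is at least $d(V+\eta)$, gives

$$\mathrm{ALG}[s,e]\le\eta+6Md(V+\eta)\le7Md(V+\eta).$$

**Case $V>3D$.** Take an optimal path. Cut the interval each time this path has traveled at least $D$ since the previous cut. There are at most $V/D+1\le4V/(3D)$ pieces, and the path travels at most $2D$ on each. The optimum on each piece, from the algorithm's own position, is therefore at most $3D$. By the first case each piece costs at most $28MdD$, and the total is at most $38MdV$.

In both cases $\mathrm{ALG}[s,e]\le\Gamma(V+\eta)$ with $\Gamma=38Md$.

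Now put $X=2dD/\varepsilon\ge2d$ and $\eta=\varepsilon/(c_0X^2)$, where $c_0\ge1$ is a constant. Then $\Gamma=O(d\log^9(c_0X^3))$. For a sufficiently large absolute $c_0$, we have $\Gamma\eta\le\varepsilon$. ∎

### E. Proof of Theorem 4

Write $|x|_\theta=(x^\top P(\theta)x)^{1/2}$. Let $\underline p$ be the least eigenvalue of $Q$, and let $\bar p$ be the maximum over $\Theta$ of the largest eigenvalue of $P(\theta)$. For $\theta'=[A'\ B']$, define

$$g(\theta,\theta')=\max_{x\ne0}\frac{|(A'+B'K(\theta))x|_{\theta'}}{|x|_\theta}.$$

The Riccati equation gives $g(\theta,\theta)\le\rho_0:=(1-\underline p/\bar p)^{1/2}<1$. Set $\rho=(1+\rho_0)/2$.

The function $g$ is continuous on the compact set $\Theta^2$. It is therefore bounded, and it is at most $\rho$ on a uniform neighborhood of the diagonal. Hence there is $\beta>0$ such that

$$g(\theta,\theta')\le\rho\,e^{\beta\|\theta-\theta'\|}\qquad\text{for all }\theta,\theta'\in\Theta.$$

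Since $\hat\theta_j=[\hat A_j\ \hat B_j]\in\mathcal P_j$, we can write, as in [1],

$$x_{j+1}=\big(\hat A_j+\hat B_jK(\hat\theta_{j-1})\big)x_j+\hat w_j,\qquad\|\hat w_j\|_\infty\le W.$$

It follows that

$$|x_{j+1}|_{\hat\theta_j}\le\rho\,e^{\beta\|\hat\theta_j-\hat\theta_{j-1}\|}\,|x_j|_{\hat\theta_{j-1}}+\sqrt{\bar p\,n}\,W. \tag{11}$$

The true parameters satisfy $\theta_j\in\mathcal P_j$, so they form a feasible comparison path. Apply Theorem 3 to the requests $\mathcal P_k,\dots,\mathcal P_{t-1}$, and also to $\mathcal P_s,\dots,\mathcal P_{t-1}$. For $s\le k\le t$, this gives

$$\sum_{j=k}^{t-1}\|\hat\theta_j-\hat\theta_{j-1}\|\le\Gamma\min\{E_{s,t},E_{k,t}\}+\frac1\beta.$$

Iterate (11) from $s$ to $t$, and use $\underline p\|x\|^2\le|x|_\theta^2\le\bar p\|x\|^2$. The theorem follows with $\kappa=3\sqrt{\bar p/\underline p}$. ∎
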